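# Sharp Error Bounds for the Zhang–He Algorithm on Inconsistent Split Feasibility Problems with Countably Many Sets

Claude

*Autonomous unpublished manuscript*

We study the viscosity algorithm of Zhang and He for projections onto countably many closed convex sets, without assuming that the split problem has a solution. We assume that the sets lie at bounded distance from the origin and that the weighted average of the associated CQ operators has a fixed point. The algorithm then converges strongly if its viscosity coefficients satisfy $n\alpha_n\to0$. For every other admissible sequence of coefficients, even weak convergence can fail in infinite dimensions. If $n\alpha_n\to\theta\in(0,1]$, the worst asymptotic error in infinite dimensions has exact order $\sqrt\theta\log(e/\theta)$ times the asymptotic constraint violation.

## 1. Introduction

Throughout, $A\neq0$ is a bounded linear operator between real Hilbert spaces $H_1$ and $H_2$. For closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [2] for this problem iterates the operator

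$$P_C\bigl(I-\gamma A^*(I-P_Q)A\bigr),\qquad 0<\gamma<2/\|A\|^2. \tag{1.1}$$

Constraints obtained from measurements are often inconsistent. For finitely many sets this case is well understood: the methods of Combettes [3] and Censor et al. [4] seek a minimizer of a weighted sum of squared distances to the sets.

Zhang and He [5] passed to countably many nonexpansive operators $U_i$ on $H_1$ and $T_i$ on $H_2$, with solution set

$$\Omega=\{x: x\in\operatorname{Fix}(U_i),\ Ax\in\operatorname{Fix}(T_i)\text{ for all }i\ge1\}. \tag{1.2}$$

Using the weights of Gu et al. [6], they proposed the algorithm

$$x_{n+1}=\alpha_nf(x_n)+\sum_{i=1}^n w_iS_ix_n,\qquad w_i=\alpha_{i-1}-\alpha_i. \tag{1.3}$$

Here $S_i=U_i(I-\gamma A^*(I-T_i)A)$, the map $f$ is a contraction with coefficient $\rho<1$, and $\{\alpha_n\}$ is *admissible*, meaning that

$$1=\alpha_0>\alpha_1>\alpha_2>\cdots,\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{1.4}$$

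They proved strong convergence when $\Omega\ne\emptyset$ and $0<\gamma<1/\|A\|^2$. (Their theorem prints the bound $2/\|A\|^2$, but the proof uses the smaller one. The example $A=U_i=I$, $T_i=-I$ rules out the larger bound for general nonexpansive operators.) The later convergence theorems for infinite families in [7–9] also concern consistent problems.

This paper determines how far the hypothesis $\Omega\neq\emptyset$ can be removed when $U_i=P_{C_i}$ and $T_i=P_{Q_i}$ are projections. We allow $0<\gamma<2/\|A\|^2$ and assume

$$\sup_i\bigl(\operatorname{dist}(0,C_i)+\operatorname{dist}(0,Q_i)\bigr)<\infty,\qquad Z:=\operatorname{Fix}(S)\ne\emptyset,\quad\text{where } S=\sum_{i=1}^\infty w_iS_i. \tag{1.5}$$

If $\Omega\ne\emptyset$, then (1.5) holds and $Z=\Omega$. If, for each $i$, one of $C_i,Q_i$ is the whole space, which can be arranged by interlacing the two families, then $Z$ is the set of minimizers of

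$$\sum_{i=1}^\infty w_i\bigl(\operatorname{dist}(x,C_i)^2+\gamma\operatorname{dist}(Ax,Q_i)^2\bigr). \tag{1.6}$$

The expected limit is the unique point $p=P_Zf(p)$, because (1.3) can be written as

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n+\sum_{i>n}w_i(Sx_n-S_ix_n). \tag{1.7}$$

This is the viscosity method of Moudafi [10] and Xu [11] with an error term. The standard theory tolerates errors that are summable or $o(\alpha_n)$; see [12], and [13] for recent quantitative work on inexact iterations. In (1.7), however, the omitted weights add up to exactly $\alpha_n$. For an inconsistent problem the error is therefore in general neither summable nor $o(\alpha_n)$. We know of no earlier analysis of (1.3) in this situation.

To state the results, put

$$\theta=\limsup_{n\to\infty}n\alpha_n,\qquad \delta_i=\operatorname{dist}(p,C_i)+\sqrt\gamma\operatorname{dist}(Ap,Q_i),\qquad \delta=\limsup_{i\to\infty}\delta_i. \tag{1.8}$$

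Define $E(0)=0$, $E(\theta)=\sqrt\theta\log(e/\theta)$ for $0<\theta\le1$, and $E(\theta)=1$ for $1<\theta\le\infty$. For projections satisfying (1.5), we prove

$$\limsup_{n\to\infty}\|x_n-p\|\le K\delta E(\theta), \tag{1.9}$$

where $K$ depends only on $\rho$ and $\gamma\|A\|^2$. When $H_1$ is infinite-dimensional, we construct two systems of linear inequalities. The first shows that weak convergence can fail whenever $\theta>0$. The second attains (1.9), up to a constant factor, whenever $n\alpha_n$ has a positive limit.

Thus the harmonic coefficients suggested in [5] can fail under (1.5), while $\alpha_n=1/((n+1)\log(n+e))$ always gives strong convergence.

Two ideas are borrowed. In the upper bound we use an earlier iterate as the comparison point, as in the last-iterate analysis of Shamir and Zhang [14]. In the second example we turn a vector through successive coordinate planes in small steps, as in Hundal's counterexample [15]; see also Baillon [16].

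## 2. Preliminaries

Unless stated otherwise, $C_i$ and $Q_i$ are nonempty closed convex sets, $S_i$ is the operator (1.1) for $C_i,Q_i$, and (1.4) and (1.5) hold. We write

$$\mu=1-\rho,\qquad L=\max\{1,\gamma\|A\|^2\}<2,\qquad I_k=\{n\in\mathbb N:2^k\le n<2^{k+1}\},$$

and $t_+=\max\{t,0\}$. If all $Q_i=H_2$, we may and do take $L=1$.

The following facts are standard [17]. Each $S_i$ is nonexpansive. The function $\frac12\operatorname{dist}(\cdot,C)^2$ is convex with the 1-Lipschitz gradient $I-P_C$. A function $h$ with $L$-Lipschitz gradient satisfies the descent inequality $h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac L2\|y-x\|^2$. If $h$ is also convex and nonnegative, then

$$\|\nabla h(x)\|^2\le2Lh(x),\qquad h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\frac{\|\nabla h(x)-\nabla h(y)\|^2}{2L}. \tag{2.1}$$

**Lemma 2.1** (see [12]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_n\beta_n+\epsilon_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup\beta_n\le0$, $\epsilon_n\ge0$, and $\sum\epsilon_n<\infty$. Then $a_n\to0$.*

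If only $\limsup\beta_n\le\beta$ is known, the lemma applied to $(a_n-\beta)_+$ gives $\limsup a_n\le\beta$.

The next lemma translates the operators so that they have a common fixed point. The second inequality in (2.4) is the property specific to projections.

**Lemma 2.2.** *Let $p$ be any point of $Z$, define $\delta_i$ by (1.8), and put $g_i=p-S_ip$ and $R_ix=S_ix+g_i$. There are continuous convex functions $\psi_i$ such that, for all $x,y\in H_1$,*

$$0\le\psi_i(x)\le2\|x-p\|^2, \tag{2.2}$$

$$\|R_ix-y\|^2\le\|x-y\|^2-c_0\psi_i(x)+K_0\psi_i(y), \tag{2.3}$$

$$\|g_i\|\le3\delta_i,\qquad \langle g_i,x-p\rangle\le3\delta_i\sqrt{\psi_i(x)}, \tag{2.4}$$

*where $c_0=(2-L)/9$ and $K_0=2+4/(2-L)$. Moreover, $Z$ is the zero set of $\Psi=\sum_iw_i\psi_i$.*

*Proof.* Put $r_i=(I-P_{Q_i})Ap$, $q_i=p-\gamma A^*r_i$, and $s_i=(I-P_{C_i})q_i$. Then $g_i=\gamma A^*r_i+s_i$, and each summand has norm at most $\sqrt2\,\delta_i$. Define $\psi_i=\varphi_i+\chi_i$, where

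$$\begin{aligned}
\varphi_i(x)&=\tfrac\gamma2\operatorname{dist}(Ax,Q_i)^2-\tfrac\gamma2\|r_i\|^2-\gamma\langle r_i,A(x-p)\rangle,\\
\chi_i(x)&=\tfrac12\operatorname{dist}(q_i+x-p,C_i)^2-\tfrac12\|s_i\|^2-\langle s_i,x-p\rangle.
\end{aligned} \tag{2.5}$$

Both functions are convex, have $L$-Lipschitz gradients, and vanish at $p$ together with their gradients. This gives (2.2). Direct substitution shows that $R_i=(I-\nabla\chi_i)(I-\nabla\varphi_i)$.

Let $h$ be either function, and put $a=\nabla h(x)$, $b=\nabla h(y)$, and $\eta=(2-L)/2$. By (2.1) and the inequality $\|a-b\|^2\ge(1-\eta)\|a\|^2-\eta^{-1}\|b\|^2$,

$$\begin{aligned}
\|x-a-y\|^2-\|x-y\|^2&\le2h(y)-2h(x)+\frac{L-1+\eta}{L}\|a\|^2+\frac{\|b\|^2}{L\eta}\\
&\le K_0h(y)-(2-L)h(x).
\end{aligned} \tag{2.6}$$

For $x'=x-\nabla\varphi_i(x)$, the descent inequality and (2.1) give

$$\chi_i(x)\le2\chi_i(x')+L\|x-x'\|^2\le2\chi_i(x')+8\varphi_i(x).$$

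Hence $\psi_i(x)\le9(\varphi_i(x)+\chi_i(x'))$. Two applications of (2.6) now prove (2.3).

Suppose that $s_i\ne0$ and $t=\langle s_i,x-p\rangle/\|s_i\|\ge0$. The set $C_i$ lies in the half-space $\{z:\langle s_i,z-P_{C_i}q_i\rangle\le0\}$. Therefore $\operatorname{dist}(q_i+x-p,C_i)\ge\|s_i\|+t$, and $\chi_i(x)\ge t^2/2$. The same argument applies to $Q_i$. In all cases we obtain

$$\langle s_i,x-p\rangle\le\|s_i\|\sqrt{2\chi_i(x)},\qquad \gamma\langle r_i,A(x-p)\rangle\le\sqrt\gamma\|r_i\|\sqrt{2\varphi_i(x)}.$$

Adding these and using the Cauchy–Schwarz inequality proves (2.4).

Finally, $\sum w_ig_i=0$, so $S=\sum w_iR_i$. If $\Psi(z)=0$, then (2.3) with $x=y=z$ gives $R_iz=z$ for all $i$, and so $z\in Z$. If $z\in Z$, then convexity and (2.3) give $\|z-p\|^2\le\|z-p\|^2-c_0\Psi(z)$, and so $\Psi(z)=0$. □

When $\Omega\ne\emptyset$, taking $p\in\Omega$ in (2.5) confirms that $Z=\Omega$.

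From now on $p=P_Zf(p)$ and $\Psi_n=\sum_{i\le n}w_i\psi_i$. By (2.2),

$$\Psi_n(x)\le\Psi(x)\le\Psi_n(x)+2\alpha_n\|x-p\|^2. \tag{2.7}$$

Since $\sum w_ig_i=0$, algorithm (1.3) takes the form

$$x_{n+1}=\alpha_n\bigl(f(x_n)+b_n\bigr)+\sum_{i\le n}w_iR_ix_n,\qquad b_n=\frac1{\alpha_n}\sum_{i>n}w_ig_i. \tag{2.8}$$

The sequence $\{b_n\}$ is bounded, but it need not tend to zero.

Define $\sigma_1=1$ and $\sigma_n=(1-\mu\alpha_n)\sigma_{n-1}+w_n$. This sequence does not depend on the sets, and it tends to zero by Lemma 2.1.

**Lemma 2.3.** *The sequence $\{x_n\}$ is bounded, $\Psi(x_n)=O(\sigma_n+\alpha_n)$, and all weak cluster points of $\{x_n\}$ belong to $Z$. For large $n$, uniformly for $y$ in bounded sets,*

$$\begin{aligned}
\|x_{n+1}-y\|^2\le{}&\|x_n-y\|^2-c_0\Psi_n(x_n)+2K_0\Psi(y)\\
&+2\alpha_n\langle f(x_n)+b_n-x_n,x_n-y\rangle+o(\alpha_n).
\end{aligned} \tag{2.9}$$

*Proof.* Since $R_ip=p$, equation (2.8) gives

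$$\|x_{n+1}-p\|\le(1-\mu\alpha_n)\|x_n-p\|+\alpha_n\bigl(\|f(p)-p\|+\|b_n\|\bigr), \tag{2.10}$$

which implies boundedness. As in [5], subtracting consecutive instances of (1.3) gives

$$\|x_{n+1}-x_n\|\le(1-\mu\alpha_n)\|x_n-x_{n-1}\|+w_n\|S_nx_{n-1}-f(x_{n-1})\|. \tag{2.11}$$

Thus $\|x_{n+1}-x_n\|=O(\sigma_n)$.

Let $v=(1-\alpha_n)^{-1}\sum_{i\le n}w_iR_ix_n$. When $\alpha_n\le1/2$, convexity and (2.3) yield

$$\|v-y\|^2\le\|x_n-y\|^2-c_0\Psi_n(x_n)+2K_0\Psi(y).$$

Also $x_{n+1}=v+\alpha_n(f(x_n)+b_n-v)$, so $v-x_n\to0$. Expanding $\|x_{n+1}-y\|^2$ gives (2.9).

Taking $y=p$ and using (2.7), we get $\Psi(x_n)=O(\sigma_n+\alpha_n)$. The function $\Psi=\sup_n\Psi_n$ is weakly lower semicontinuous, so it vanishes at every weak cluster point. □

## 3. Main Results

We begin with the upper bound. Its proof controls the effect of $b_n$ by the values of $\Psi$ at much later iterates.

**Theorem 3.1.** *Let $U_i=P_{C_i}$, $T_i=P_{Q_i}$, and $0<\gamma<2/\|A\|^2$. Assume (1.4) and (1.5), and let $p=P_Zf(p)$. For every $x_1\in H_1$, the sequence (1.3) satisfies*

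$$\limsup_{n\to\infty}\|x_n-p\|\le K\delta E(\theta), \tag{3.1}$$

*where $\theta,\delta$ are given by (1.8) and $K$ depends only on $\rho$ and $\gamma\|A\|^2$. In particular, $x_n\to p$ strongly if $n\alpha_n\to0$.*

*Proof.* In this proof $K$ denotes constants depending only on $\rho$ and $L$, and all indices are taken sufficiently large. Fix $\delta'>\delta$. By (2.4) and the Cauchy–Schwarz inequality,

$$\|b_n\|\le3\delta',\qquad \langle b_n,y-p\rangle\le3\delta'\sqrt{\Psi(y)/\alpha_n}\quad(y\in H_1). \tag{3.2}$$

*Step 1. An energy inequality.* Put

$$a_n=\|x_n-p\|^2,\qquad \xi_n=\langle f(p)-p,x_n-p\rangle,\qquad \zeta_n=\langle b_n,x_n-p\rangle,$$

and let $D_n=\Psi(x_n)+\alpha_n(a_n+|\xi_n|)$ and $a^*=\limsup a_n$.

Weak cluster points lie in $Z$ and $p=P_Zf(p)$, so $\limsup\xi_n\le0$. Equivalently, $\xi_n=-|\xi_n|+o(1)$. Moreover, $\langle f(x_n)-x_n,x_n-p\rangle\le\xi_n-\mu a_n$. Hence (2.7) and (2.9) give

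$$a_{n+1}\le a_n-c_1D_n+2\alpha_n\zeta_n+o(\alpha_n),\qquad c_1=\min\{c_0,2\mu/3\}. \tag{3.3}$$

Since $2\zeta_n\le6\delta'\sqrt{a_n}\le c_1a_n/2+18\delta'^2/c_1$, Lemma 2.1 gives $a^*\le36\delta'^2/c_1^2$. This proves the theorem when $\theta\ge1$.

For the rest of the proof, fix $\theta<\theta'<1$, so that $\alpha_n\le\theta'/n$. Set

$$l=\lceil\log_2(1/\theta')\rceil,\qquad B=\delta'^2\theta'l^2.$$

It suffices to prove $a^*\le KB$ and then let $\delta'\downarrow\delta$ and $\theta'\downarrow\theta$.

*Step 2. The iterates move slowly:*

$$\|x_m-x_n\|\le K\bigl(\sqrt{nD_n}+\delta'\theta'\bigr)\qquad(n\le m\le4n). \tag{3.4}$$

Write $z_m=\|x_m-x_n\|$. The map $I-f$ is $\mu$-strongly monotone and 2-Lipschitz, so

$$\langle f(x_m)-x_m,x_m-x_n\rangle\le\xi_m-\xi_n+2\sqrt{a_n}\,z_m-\mu z_m^2\le(\xi_m)_++|\xi_n|+a_n/\mu.$$

Apply (2.9) at step $m$ with $y=x_n$. Since $\alpha_m\le\alpha_n$, we obtain

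$$z_{m+1}^2\le z_m^2+KD_n+6\delta'\alpha_mz_m+o(\alpha_m).$$

Now $\sum_{m=n}^{4n-1}\alpha_m\le3\theta'$. Thus $z=\max_{n\le m\le4n}z_m$ satisfies $z^2\le KnD_n+18\delta'\theta'z+o(1)$. The last term is eventually smaller than $(\delta'\theta')^2$, and (3.4) follows.

*Step 3. The effect of $b_n$ on a dyadic block.* Put

$$\tau_k=\sum_{n\in I_k}\alpha_n\le\theta',\qquad \Delta_k=\sum_{n\in I_k}D_n.$$

Let $y_k$ be an iterate whose index minimizes $D_n$ on $I_k$. Then $\Psi(y_k)\le2^{-k}\Delta_k$. By (3.4), every iterate with index in $I_{k+1}$ is within $K(\sqrt{\Delta_k}+\delta'\theta')$ of $y_k$. For $n\in I_k$, the chain $x_n,y_{k-1},y_k,\dots,y_{k+l}$ therefore gives

$$\|x_n-y_{k+l}\|\le K\sum_{j=k-1}^{k+l-1}\bigl(\sqrt{\Delta_j}+\delta'\theta'\bigr).$$

Split $\zeta_n=\langle b_n,x_n-y_{k+l}\rangle+\langle b_n,y_{k+l}-p\rangle$ and apply (3.2). Using $\sum_{n\in I_k}\sqrt{\alpha_n}\le\sqrt{2^k\tau_k}$ and $2^{-l}\le\theta'$, we get

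$$2\sum_{n\in I_k}\alpha_n\zeta_n\le K\delta'\tau_k\sum_{j=k-1}^{k+l-1}\bigl(\sqrt{\Delta_j}+\delta'\theta'\bigr)+6\delta'\sqrt{\theta'\tau_k\Delta_{k+l}}. \tag{3.5}$$

Let $\eta=c_1/100$ and $\bar a_k=a_{2^k}$. Sum (3.3) over $I_k$, apply Young's inequality to (3.5), and use $\tau_k^2\le\theta'\tau_k$. The result is

$$\bar a_{k+1}\le\bar a_k-c_1\Delta_k+\eta\Bigl(\frac1{l+1}\sum_{j=k-1}^{k+l-1}\Delta_j+\Delta_{k+l}\Bigr)+K_1B\tau_k, \tag{3.6}$$

where $K_1$ depends only on $\rho$ and $L$. The term $o(\tau_k)$ has been absorbed, since $B>0$.

*Step 4. The bound $a^*\le\Gamma B$, where $\Gamma=\max\{72^2,16K_1/c_1\}$.* Suppose instead that $a^*>\Gamma B$. Eventually $a_n\le2a^*$, and the last two terms of (3.3) total at most $9\delta'\sqrt{a^*}\,\alpha_n$. Over $l$ consecutive blocks these bounds add up to at most $9\sqrt{Ba^*}\le a^*/8$. Hence (3.3) has two consequences:

(a) $a_m\le a_n+a^*/8$ whenever $2^k\le n\le m\le2^{k+1}$;

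(b) every sum of at most $l$ consecutive $\Delta_j$ is at most $3a^*/c_1$.

By (a), $\limsup\bar a_k\ge7a^*/8$. Also by (a), the inequality $\bar a_{k+1}\ge a^*/2$ implies $\Delta_k\ge a^*\tau_k/4$.

Suppose that $\bar a_{s+1},\dots,\bar a_{t+1}\ge a^*/2$, and sum (3.6) over $s\le k\le t$. The terms multiplied by $\eta$ give each $\Delta_j$ a total coefficient of at most $2\eta$. By (b), the indices $j=s-1$ and $t<j\le t+l$ contribute at most $12\eta a^*/c_1\le a^*/8$. Since $2\eta\le c_1/2$ and $K_1B\le c_1a^*/16$, we obtain

$$\bar a_{t+1}\le\bar a_s+\frac{a^*}8-\frac{c_1a^*}{16}\sum_{k=s}^t\tau_k. \tag{3.7}$$

Because $\sum\tau_k=\infty$, it follows that $\bar a_s<a^*/2$ for infinitely many $s$. For large $t$ with $\bar a_{t+1}\ge a^*/2$, apply (3.7) with the last such $s\le t$. This gives $\bar a_{t+1}\le5a^*/8$, contradicting $\limsup\bar a_k\ge7a^*/8$. □

Under a compactness assumption, no condition on $\theta$ is needed.

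**Theorem 3.2.** *In the setting of Theorem 3.1, suppose either that $\dim H_1<\infty$, or that $A$ is compact and all $C_i=H_1$. Then $x_n\to p$ strongly.*

*Proof.* In both cases $\{g_i\}$ is relatively compact; in the second case, $g_i=\gamma A^*r_i$ with $\{r_i\}$ bounded. Its closed convex hull is compact and contains every $b_n$.

Any subsequence therefore has a further subsequence along which $b_n$ converges strongly to some $b$ in this hull and $x_n$ converges weakly to some $z\in Z$. Since $\psi_i(z)=0$ for all $i$, inequality (2.4) gives $\langle b,z-p\rangle\le0$. Thus $\limsup\zeta_n\le0$, and Lemma 2.1 applies to (3.3). □

Our examples have $f=0$ and operators of the form

$$S_ix=x-\bigl(\lambda_i\langle\nu_i,x\rangle+d_i\bigr)_+\nu_i,\qquad \|\nu_i\|=1,\quad 0\le d_i\le1,\quad \sum_iw_id_i\nu_i=0. \tag{3.8}$$

The vectors $\nu_i$ lie in the closed span of an orthonormal sequence $e_0,e_1,\dots$. Such operators can be realized in two ways.

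(R1) If $\dim H_1=\infty$, take $C_i=\{x:\langle\nu_i,x\rangle\le-d_i\}$ and $Q_i=H_2$. Then $\lambda_i=1$.

(R2) If $A$ is not compact, the spectral subspace of $A^*A$ for $[s^2,\infty)$ is infinite-dimensional for some $s>0$. Choose the $e_k$ in this subspace. Then $\nu_i=A^*h_i$ with $\|h_i\|\le1/s$. Take $C_i=H_1$ and $Q_i=\{y:\gamma\langle h_i,y\rangle\le-d_i\|h_i\|^2\}$. Then $\lambda_i=\gamma/\|h_i\|^2\ge\gamma s^2$.

In both cases (1.5) holds, $p=0$, and $g_i=d_i\nu_i$. In case (R1) we also have $\delta_i=d_i$. Formula (2.5) gives

$$\psi_i(x)\le\tfrac{\lambda_i}2\langle\nu_i,x\rangle^2,\qquad\text{and}\qquad\psi_i(x)=\tfrac{\lambda_i}2\langle\nu_i,x\rangle_+^2\ \text{ if }d_i=0. \tag{3.9}$$

**Theorem 3.3.** *Let $\{\alpha_n\}$ be admissible with $\theta>0$, and put $\beta=\theta/(1+\theta)$, with $\beta=1$ if $\theta=\infty$. In each of the settings (R1) and (R2), there is a system (3.8) such that every finite subsystem is consistent and, for every $x_1$,*

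$$\liminf_{n\to\infty}\|x_n\|=0,\qquad \limsup_{n\to\infty}\langle x_n,e_0\rangle\ge\beta/16. \tag{3.10}$$

*In particular, $\{x_n\}$ does not converge weakly.*

*Proof. Step 1. Construction.* Define $\Lambda_0=0$ and $\Lambda_n=(1-\alpha_n)\Lambda_{n-1}+1$. We claim that $b:=\limsup\alpha_n\Lambda_n\ge\beta$. This is clear if $b\ge1$. If $b<1$, then $\Lambda_n-\Lambda_{n-1}\ge1-\alpha_{n-1}\Lambda_{n-1}$ gives $\liminf\Lambda_n/n\ge1-b$. Hence $b\ge(1-b)\theta$, which proves the claim.

Starting from $j_1=2$, choose integers $j_k<j_k'<n_k<m_k$ in this order, and put $j_{k+1}=m_k+1$. We require

$$\sum_{n=j_k}^{j_k'-1}\alpha_n\ge k,\qquad \alpha_{n_k}\le\min\{w_1,\alpha_{j_k'}/k\},\qquad \alpha_{n_k}\Lambda_{n_k}\ge\beta/2,$$

$$\sigma_{n_k+1}+\alpha_{n_k+1}\le w_{j_k}/k,\qquad W_k:=\alpha_{n_k}-\alpha_{m_k}\ge\alpha_{n_k}/2,$$

where $\sigma_n$ is defined with $\mu=1$. For $i\ge2$, set

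$$(\nu_i,d_i)=\begin{cases}(e_k,1),&n_k<i\le m_k,\\ \bigl((e_k-e_0)/\sqrt2,\,0\bigr),&i=j_k,\\ (-e_0,0),&\text{otherwise}.\end{cases}$$

Define $\nu_1,d_1$ by $w_1d_1\nu_1=-\sum_kW_ke_k$. Then $0<d_1\le1$, and (3.8) holds.

The constraints read $\lambda_i\langle\nu_i,x\rangle\le-d_i$. To satisfy those with $i\le m_k$, take coordinates $1,\dots,k$ sufficiently negative, coordinate $0$ equal to zero, and coordinate $k+1$ sufficiently large.

*Step 2. Returns to zero.* For $j_k\le n<j_k'$ we have $\|b_n\|\le\alpha_{n_k}/\alpha_n\le1/k$. By (2.10),

$$\|x_{j_k'}\|\le e^{-k}\sup_n\|x_n\|+1/k\to0.$$

*Step 3. Departures from zero.* By Lemma 2.3, $\psi_1(x_n)\to0$. Inequality (2.3) with $x=y=x_n$ then gives $x_n-S_1x_n\to d_1\nu_1$. So there is $N$ such that $(\lambda_1\langle\nu_1,x_n\rangle+d_1)_+\ge d_1/2$ for all $n\ge N$.

Fix $k$ and put $t_n=\langle x_n,e_0+e_k\rangle$. For $2\le i\le n_k$ we have $\langle\nu_i,e_0+e_k\rangle\le0$. Consequently,

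$$t_{n+1}\ge(1-\alpha_n)t_n+W_k/2\qquad(N\le n\le n_k).$$

Compare this with the recursion for $\Lambda_n$. Since $\prod_{n=N}^{n_k}(1-\alpha_n)\to0$, we obtain

$$\langle x_{n_k+1},e_0+e_k\rangle\ge W_k\Lambda_{n_k}/2-o(1)\ge\beta/8-o(1). \tag{3.11}$$

On the other hand, (3.9) and Lemma 2.3 give

$$\tfrac14w_{j_k}\lambda_{j_k}\langle x_{n_k+1},e_k-e_0\rangle_+^2\le\Psi(x_{n_k+1})=O(w_{j_k}/k).$$

Thus $\langle x_{n_k+1},e_k-e_0\rangle\le o(1)$. Together with (3.11), this proves (3.10). □

The next theorem shows that both the square root and the logarithm in (3.1) are necessary.

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Let $\dim H_1=\infty$, and let $\{\alpha_n\}$ be admissible with $n\alpha_n\to\theta\in(0,\infty]$. Then there are half-spaces $C_i$ such that, with $Q_i=H_2$ and $f=0$, condition (1.5) holds, $p=0$, $\delta=1$, and*

$$\limsup_{n\to\infty}\|x_n-p\|\ge cE(\theta)\qquad\text{for every }x_1\in H_1. \tag{3.12}$$

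*Proof.* The function $E$ is bounded, so Theorem 3.3 covers all $\theta$ above any fixed $\theta_0>0$. Assume $\theta\le\theta_0$. The absolute constants $\kappa\in(0,1]$ and $\theta_0$ will be chosen at the end, and $K$ now denotes absolute constants independent of both. Set

$$l=\lceil\log_2(1/\theta)\rceil,\qquad m=\lfloor l/4\rfloor,\qquad \omega=\frac{\pi}{2m},\qquad \varepsilon=\frac{\kappa\sqrt\theta}{\omega}.$$

Then $1\le2^l\theta<2$. For small $\theta_0$ we also have

$$\omega\le\tfrac12,\qquad \theta4^m\le\sqrt{2\theta}\le\omega^2,\qquad \varepsilon\le1. \tag{3.13}$$

*Step 1. Construction.* For $j=am+b$ with integers $a\ge0$ and $0\le b<m$, define

$$\begin{aligned}
u_j&=\cos(b\omega)\,e_{a+1}+\sin(b\omega)\,e_{a+2},\\
v_j&=\frac{u_j-u_{j+1}}{\|u_j-u_{j+1}\|}=\sin\bigl((b+\tfrac12)\omega\bigr)e_{a+1}-\cos\bigl((b+\tfrac12)\omega\bigr)e_{a+2}.
\end{aligned}$$

We have $\|u_j-u_k\|\le|j-k|\omega$ and $\langle u_j,u_k\rangle\ge0$, and the inner product vanishes when $|j-k|\ge2m$. The formulas also show that $\langle v_k,u_j\rangle\le0$ for $j>k$. Comparing $u_j$ with $u_{k+1}$ when $j\le k$, we get

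$$\langle v_k,u_j\rangle\le(k+1-j)_+\,\omega\qquad\text{for all }j,k. \tag{3.14}$$

Cut $I_k$ into three consecutive parts at $\frac54 2^k$ and $\frac32 2^k$. Their total weights are asymptotic to $\theta2^{-k}$ times $1/5$, $2/15$, and $1/6$. So for $k\ge k_0$, each part has total weight between $\theta2^{-k}/8$ and $\theta2^{-k}/4$. For these $k$, define

$$C_i=\begin{cases}
\{x:\langle u_k,x\rangle\le-1\},&i\text{ in the first part of }I_k,\\
\{x:\langle v_{k+l},x\rangle\le0\},&i\text{ in the second part},\\
\{x:\langle u_{k+l}-\varepsilon e_0,x\rangle\le0\},&i\text{ in the third part}.
\end{cases}$$

For $1<i<2^{k_0}$, take $C_i=\{x:\langle e_0,x\rangle\ge0\}$. Let $W_k$ be the total weight of the first part of $I_k$, and define $C_1$ as in (R1) by $w_1d_1\nu_1=-\sum_{k\ge k_0}W_ku_k$. For large $k_0$ we have $0<d_1\le1$. This is a system (3.8) with $\delta=1$.

*Step 2. Estimates for $\Psi$.* The second and third parts of $I_{k-l}$ each have total weight between $2^{-k}/8$ and $2^{-k}/2$. By (3.9),

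$$\Psi(x)\ge\frac1{32}\sum_{k\ge k_0+l}2^{-k}\bigl(\langle v_k,x\rangle_+^2+\langle u_k-\varepsilon e_0,x\rangle_+^2\bigr). \tag{3.15}$$

We compare the iterates with the points

$$y_j=\varepsilon e_0+\varepsilon^2u_j.$$

These all have the same norm, which is at most $2\varepsilon$. They satisfy the constraints in the third parts and those with $1<i<2^{k_0}$. The remaining contributions to $\Psi(y_j)$ are as follows.

- By (3.14), the second parts contribute at most $K2^{-j}\varepsilon^4\omega^2$.
- The first parts contribute only for $k>j-2m$, hence at most $\theta4^m2^{-j}\varepsilon^4$.
- The index $i=1$ contributes $O(4^{-j})$, because $\langle\nu_1,y_j\rangle=O(2^{-j})$.

By (3.13), it follows that for large $j$,

$$\Psi(y_j)\le K2^{-j}\varepsilon^4\omega^2=K\kappa^2\varepsilon^2\theta2^{-j}. \tag{3.16}$$

*Step 3. Estimates for $b_n$.* Let $n\in I_j$ with $j$ large. Then $(\frac12-o(1))\theta2^{-j}\le\alpha_n\le(1+o(1))\theta2^{-j}$. We can write $\alpha_nb_n=\sum_{k\ge j}W_k'u_k$, where $0\le W_k'\le W_k$, $W_k'=W_k$ for $k>j$, and $\sum W_k'\le\alpha_n$. Keeping only the term $k=j+1$ gives

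$$\langle b_n,y\rangle\ge\frac{W_{j+1}}{\alpha_n}\,\varepsilon^2\cos\omega\ge\frac{\varepsilon^2}{20}\qquad\text{for }y\in\{y_j,y_{j+1}\}. \tag{3.17}$$

For any $x$, the Cauchy–Schwarz inequality and (3.15) give

$$\begin{aligned}
2\alpha_n\langle b_n,x\rangle&\le2\alpha_n\varepsilon\|x\|+2\theta\sum_{k\ge j}2^{-k}\langle u_k-\varepsilon e_0,x\rangle_+\\
&\le2\alpha_n\varepsilon\|x\|+16\,\theta\,2^{-j/2}\sqrt{\Psi(x)}\\
&\le2\alpha_n\varepsilon\|x\|+\tfrac{c_0}2\Psi(x)+K\theta\alpha_n.
\end{aligned} \tag{3.18}$$

*Step 4. The iterates cannot remain near zero.* For $n=(1+t)2^j$ with $0\le t\le1$, put

$$\Phi_n=(1-t)\|x_n-y_j\|^2+t\|x_n-y_{j+1}\|^2.$$

The two definitions at each power of two agree.

To pass from $\Phi_n$ to $\Phi_{n+1}$ for $n\in I_j$, first increase $t$ by $2^{-j}$ with $x_n$ fixed. By (3.15), the resulting change is

$$2^{1-j}\varepsilon^2\langle x_n,u_j-u_{j+1}\rangle\le K2^{-j/2}\varepsilon^2\omega\sqrt{\Psi(x_n)}\le\tfrac{c_0}2\Psi(x_n)+K\kappa^2\varepsilon^2\alpha_n. \tag{3.19}$$

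Next replace $x_n$ by $x_{n+1}$, using (2.9) with $y=y_j$ and with $y=y_{j+1}$. Insert (3.16)–(3.19), and note that $c_0(\Psi-\Psi_n)(x_n)\le2\alpha_n\|x_n\|^2$ by (2.7). We obtain

$$\Phi_{n+1}\le\Phi_n+\alpha_n\Bigl(6\varepsilon\|x_n\|-\frac{\varepsilon^2}{10}+K\kappa^2\varepsilon^2+K\theta+o(1)\Bigr). \tag{3.20}$$

Choose $\kappa$ so that $K\kappa^2\le1/40$. Since $\theta=\varepsilon^2\omega^2/\kappa^2$, we can then choose $\theta_0$ so that $K\theta\le\varepsilon^2/40$. The bracket in (3.20) is now at most $6\varepsilon\|x_n\|-\varepsilon^2/20+o(1)$. Because $\Phi_n\ge0$ and $\sum\alpha_n=\infty$, we conclude that

$$\limsup_{n\to\infty}\|x_n\|\ge\frac{\varepsilon}{120}=\frac{\kappa m\sqrt\theta}{60\pi}\ge c\sqrt\theta\log(e/\theta).\qquad\square$$

**Corollary 3.5.** *Fix $A$, a step size $0<\gamma<2/\|A\|^2$, and an admissible sequence $\{\alpha_n\}$. Consider (1.3) for projections onto sets satisfying (1.5), with arbitrary contraction $f$ and starting point $x_1$.*

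(i) *The algorithm converges strongly for all such data if and only if $\dim H_1<\infty$ or $n\alpha_n\to0$.*

(ii) *It converges strongly for all such data with $C_i=H_1$ for every $i$ if and only if $A$ is compact or $n\alpha_n\to0$.*

*Both statements remain true with weak convergence in place of strong convergence.*

*Proof.* Sufficiency follows from Theorems 3.1 and 3.2. Necessity follows from Theorem 3.3, with (R1) for (i) and (R2) for (ii). □

We close with three remarks on the hypotheses of Theorem 3.1.

*Remark 3.6.* Projections cannot be replaced by firmly nonexpansive operators, for any admissible sequence, even in $\mathbb R$.

Choose $n_k<n_k'<n_{k+1}$ with $\alpha_{n_1}\le w_1$, $\sum_{n=n_k}^{n_k'}\alpha_n\ge k$, and $\alpha_{n_{k+1}}\le\alpha_{n_k'}/k$. Put $g_i=(-1)^k$ for $n_k<i\le n_{k+1}$, put $g_i=0$ for $1<i\le n_1$, and choose $g_1\in[-1,1]$ so that $\sum w_ig_i=0$. Let $T_i=I$, and let $U_i$ be the proximity operator of $x\mapsto|g_i|\,|x+2\operatorname{sgn}g_i|$.

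Each $U_i$ has a fixed point and equals $x-g_i$ on $[-1,1]$, so $[-1,1]\subset Z$. With $f=0$ and $x_1=0$, the iterates stay in $[-1,1]$ and satisfy $x_{n+1}=(1-\alpha_n)x_n+\alpha_nb_n$. Since $|b_n-(-1)^k|\le2/k$ for $n_k\le n\le n_k'$, both $1$ and $-1$ are cluster points.

*Remark 3.7.* In infinite dimensions, the boundedness condition in (1.5) cannot be weakened to finiteness of (1.6), for any admissible sequence.

First, $\alpha_n\Lambda_n^2$ is unbounded. Otherwise $\alpha_n\Lambda_n\to0$, so $\Lambda_n\sim n$ and $\alpha_n=O(n^{-2})$, contrary to (1.4). In the construction of Theorem 3.3 with (R1), require only $\alpha_{n_k}\Lambda_{n_k}^2\ge2^kk^2$ and $W_k\ge\alpha_{n_k}/2$. Take $d_i=k/(W_k\Lambda_{n_k})$ for $n_k<i\le m_k$, and $w_1d_1\nu_1=-\sum_k(k/\Lambda_{n_k})e_k$.

Then $\sum w_id_i^2<\infty$, and $p=0$ minimizes (1.6). If $x_n$ converged weakly to $0$, then $\langle\nu_1,x_n\rangle\to0$, and the argument for (3.11) would give $\langle x_{n_k+1},e_0+e_k\rangle\ge k/2-o(1)$. This is impossible for a bounded sequence.

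*Remark 3.8.* Under the boundedness condition in (1.5), the assumption $Z\ne\emptyset$ is necessary even for bounded iterates. If $\{x_n\}$ is bounded, then (2.11) and (1.7) give $\|x_n-Sx_n\|\to0$. By the demiclosedness principle [17], every weak cluster point belongs to $Z$.
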